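# Learning Mixtures in Polynomial Time from Coordinate Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Gay, He, Kocurek, and O'Donnell [GHKO25] showed how to sample from and identity-test mixtures of distributions satisfying approximate tensorization of entropy (ATE). Their algorithms use full samples and the ability to resample one coordinate at a time. We ask whether the same access suffices to *learn* such a mixture in time polynomial in the number of components. We prove the following.

1. Every mixture of $k$ product distributions on $\Sigma^n$ can be learned to total variation distance $\varepsilon$ in time $\mathrm{poly}(n,k,|\Sigma|,1/\varepsilon)$. Nothing is assumed about separation, weights, or marginals. From samples alone, statistical query algorithms have complexity $n^{\Omega(\log k)}$. Our learner draws $O(k/\varepsilon^2)$ full samples, which is optimal. The result extends to mixtures of low-rank distributions that satisfy ATE whenever a prefix is pinned.

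2. Every balanced low-rank distribution can be learned in polynomial time with the same access, with no ATE assumption. This covers all hidden Markov models whose emission probabilities are at least inverse polynomial.

The earlier polynomial-time algorithm for these classes, due to Liu and Moitra, needs an oracle that resamples an entire suffix at once.

## 1 Introduction

### 1.1 Approximate Tensorization and Coordinate Conditional Access

Fix $n\ge2$ and an alphabet $\Sigma$ of size $q\ge2$. Write $x_{-j}$ for $x\in\Sigma^n$ with its $j$th coordinate deleted, and let $\mathbf{Ent}[f]=\mathbf E[f\ln f]-\mathbf E[f]\ln\mathbf E[f]$.

**Definition 1.** Let $c^*\ge1$. A distribution $\mu$ on $\Sigma^n$ satisfies *$c^*$-ATE* if every $f\ge0$ obeys
$$\mathbf{Ent}_\mu[f]\le c^*\sum_{j=1}^n\mathbf E_{x\sim\mu}\,\mathbf{Ent}_{\mu(\cdot\mid x_{-j})}[f].$$

Product distributions satisfy $1$-ATE. Blanca, Chen, Štefankovič, and Vigoda [BCSV23] connected ATE with the following access model. The *General Oracle* returns a sample from $\mu$. The *Coordinate Oracle*, given $(x,j)$, returns a sample from $\mu(\cdot\mid x_{-j})$, or $\bot$ if $x_{-j}$ has probability zero.

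**Sampling and Identity-Testing.** Let $\mu=\sum_{a=1}^k\rho(a)\mu_a$, where each $\mu_a$ satisfies ATE. Glauber dynamics for $\mu$ may mix exponentially slowly. Nevertheless, [GHKO25] show that it quickly reaches KL-divergence $\varepsilon$ from a *data-based initialization*, the empirical distribution of $O(k/\varepsilon)$ samples. When $\mu$ is also balanced, they use the two oracles to test whether a hidden distribution equals $\mu$.

Neither algorithm produces a description of the mixture. The sampler needs coordinate conditional access for every new output, and the tester is handed the components in advance.

**Learning.** We ask whether the two oracles can produce a description efficiently. For a prefix $u\in\Sigma^i$, let $[u]$ be the set of strings beginning with $u$, and write $\mu(u)=\mu([u])$. Given $[u]$, let $\mu(\sigma\mid u)$ be the probability that the next symbol is $\sigma$, and let $\mu^u$ be the law of the suffix.

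**Definition 2.** An *explicit model* of a distribution $\hat\mu$ is a polynomial-size data structure from which the probabilities $\hat\mu(\sigma\mid u)$ can be computed deterministically in polynomial time, without any oracle.

An explicit model can be both sampled and evaluated, as in [KMR+94]. Our running times count oracle calls, real arithmetic operations (including roots and logarithms), and draws from explicitly listed distributions.

The question is already substantial for product components. The uniform distribution on strings with even parity on $1+\log_2k$ hidden coordinates is a mixture of $k$ product distributions. For $k\le\mathrm{poly}(n)$, this gives an $n^{\Omega(\log k)}$ statistical query lower bound for learning from samples [CM19]. A different oracle is known to remove this barrier.

**Definition 3.** The *rank* of $\mu$ is the largest rank, over $i$, of the matrix $(\mu(uv))_{u\in\Sigma^i,\,v\in\Sigma^{n-i}}$.

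Mixtures of $k$ product distributions and hidden Markov models with $k$ states have rank at most $k$.

**Theorem 4 (Liu and Moitra [LM25]).** *Suppose $\mu$ has rank at most $r$ and one can sample from $\mu^u$ for any prefix $u$. Then an efficient sampler within total variation distance $\varepsilon$ of $\mu$ can be learned in time $\mathrm{poly}(n,q,r,1/\varepsilon)$.*

The obvious simulations of this prefix oracle fail. Glauber dynamics for $\mu^u$ need not mix, and there is no data to start it from, since a long prefix will usually not occur in any sample.

### 1.2 Low-Rank Mixtures and Our Results

Our first result answers the question for product components.

**Theorem 5.** *Let $\mu$ be any mixture of $k$ product distributions on $\Sigma^n$. Using $O(k/\varepsilon^2)$ General Oracle calls, and $\mathrm{poly}(n,k,q,1/\varepsilon)$ time and Coordinate Oracle calls, one can output an explicit model $\hat\mu$ such that $d_{\mathrm{TV}}(\hat\mu,\mu)\le\varepsilon$ with probability at least $0.9$.*

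More generally, say that a distribution $\nu$ satisfies *$c^*$-ATE under prefix pinning* if $\nu(\cdot\mid[u])$ satisfies $c^*$-ATE for every prefix $u$ of positive probability, including the empty prefix.

**Theorem 6.** *Let $\mu=\sum_{a=1}^k\rho(a)\mu_a$, where each $\mu_a$ has rank at most $r$ and satisfies $c^*$-ATE under prefix pinning. There is an algorithm that, given $k,r,c^*,m,\varepsilon$ and the two oracles, makes $m$ General Oracle calls, runs in time $\mathrm{poly}(n,q,k,r,c^*,m,1/\varepsilon)$, and outputs an explicit model with*
$$\mathbf E\,d_{\mathrm{TV}}(\hat\mu,\mu)\le\tfrac12\sqrt{k/m}+\varepsilon.$$
*It calls the Coordinate Oracle only at points in the support of $\mu$.*

Theorem 5 follows by taking $r=c^*=1$, $m=\lceil100k/\varepsilon^2\rceil$, and accuracy $\varepsilon/20$, and applying Markov's inequality. The term $\frac12\sqrt{k/m}$ is the usual bound for learning a distribution on $k$ symbols. Thus the amount of data that [GHKO25] use for sampling also suffices for learning.

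The tester of [GHKO25] assumes both a mixture decomposition and balance. Here $\mu$ is *$\eta$-balanced* if it has full support and all its single-coordinate conditional probabilities are at least $\eta$. For learning a low-rank distribution, balance alone is also enough.

**Theorem 7.** *Let $\mu$ be $\eta$-balanced and have rank at most $r$. Given $r,\eta,\varepsilon$ and the two oracles, one can output an explicit model with $\mathbf E\,d_{\mathrm{TV}}(\hat\mu,\mu)\le\varepsilon$ in time $\mathrm{poly}(n,q,r,1/\eta,1/\varepsilon)$.*

A hidden Markov model with all emission probabilities at least $\eta$ is $\eta$-balanced. Theorem 7 therefore applies to it, even when its transitions are arbitrary and vary with time.

The next proposition, proved in Appendix A, shows that our sample bound is optimal and that low rank alone is unlikely to suffice.

**Proposition 8.**

1. *For $2\le k\le2^{n-1}$ and sufficiently small $\varepsilon$, every algorithm with the accuracy guarantee of Theorem 5 makes $\Omega(k/\varepsilon^2)$ General Oracle calls, however many Coordinate Oracle calls it makes.*
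2. *If all distributions of rank at most $4$ on $\{0,1\}^n$ can be learned in polynomial time from the two oracles, then parity with constant noise can be learned in polynomial time.*

**Remark 9.** Given two explicit models, one can estimate $d_{\mathrm{TV}}(\hat\mu,\hat\pi)=\mathbf E_{\hat\mu}[(1-\hat\pi/\hat\mu)_+]$ by sampling. Hence the distance between two *hidden* distributions from the classes above can be estimated to additive error $\varepsilon$ in polynomial time.

Our learners are improper: they do not recover the components. Their queries are adaptive, unlike the query locations of the tester in [GHKO25]. The polynomials are large, and we have not optimized them.

The proofs have two steps. First, a particle filter turns the two oracles into a next-symbol oracle for a random distribution $p$ close to $\mu$. The filter may lose components and may be badly wrong at individual prefixes. However, the sampling noise from each stage passes through a Glauber kernel with at most $k$ non-negligible eigenvalues on each subcube $[u]$. This makes the total error over all prefixes small, regardless of the mixing weights.

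Second, we compress $p$ into an explicit model. Since $p$ is only close to low rank, Theorem 4 does not apply. We prove a version that tolerates inverse-polynomial error in total variation.

### 1.3 Related Work in Learning

Feldman, O'Donnell, and Servedio [FOS08] learn mixtures of $k$ binary product distributions from samples in time $(n/\varepsilon)^{O(k^3)}$. They also show that the problem contains the learning of decision trees from uniform examples. Chen and Moitra [CM19] obtain time $O_k((n/\varepsilon)^{O(k^2)})$. Parameter identification under separation assumptions is studied in [GJM+23].

If $f$ is a decision tree with $k$ leaves and $x$ is uniform, then $(x,f(x))$ is a mixture of $k$ product distributions. A Coordinate Oracle call for it costs at most two membership queries. So Theorem 5 contains the polynomial-time learnability of decision trees with queries under the uniform distribution [KM93].

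Learning low-rank distributions from prefix queries was introduced by Kakade, Krishnamurthy, Mahajan, and Zhang [KKMZ23]. The closest work to ours is [LM25], and Section 4 takes its design from there. That design keeps a coefficient vector over a spanning set of prefixes, sketches the suffixes by importance sampling, and projects in relative entropy so that errors add. We replace the spanning and projection arguments with ones that need only an average $\ell_1$ approximation. We do not invoke Theorem 4.

### 1.4 Related Work in Sampling

Data-based initialization for mixtures is analyzed in [KLV24, HMRW24, GHKO25]. The higher-order spectral gap and the second-moment calculation in Section 2 follow Koehler, Lee, and Vuong [KLV24]. That paper also learns Ising models whose *interaction matrix* is approximately low rank, which is a different notion from Definition 3.

Our filter is a resample-move particle filter [GB01], and telescoping its error over stages is standard [Del04]. Lee and Santana-Gijzen [LS24] analyze such algorithms for mixtures. Their number of particles is polynomial in the inverse of the smallest mixing weight at any stage. After a prefix is pinned, that weight can be exponentially small even at typical prefixes. Lemma 13 has no such dependence because it averages over prefixes. The Metropolis crossover move in Section 3.2 comes from evolutionary Monte Carlo [LW00].

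## 2 The Spectrum of a Mixture

In this section $\mu$ is as in Theorem 6. All kernels act on the support of $\mu$, and measures are row vectors. We use repeatedly that a Markov kernel does not increase the $\ell_1$ norm of a signed measure.

Let $G_i$ be the kernel that picks a uniform $j\in[n]$, resamples coordinate $j$ if $j>i$, and otherwise does nothing. It costs at most one Coordinate Oracle call. For $u\in\Sigma^i$, its restriction to $[u]$ is the Glauber dynamics for $\mu(\cdot\mid[u])$.

Each $G_i$ is an average of orthogonal projections on $L^2(\mu)$. Its spectrum therefore lies in $[0,1]$, and $I-G_i\preceq I-G_0$. Put
$$\mathcal E(f)=\langle f,(I-G_0)f\rangle_\mu=\frac1n\sum_j\mathbf E_\mu\mathbf{Var}[f\mid x_{-j}],\qquad T=\lceil c^*n^2\ln q\rceil.$$

Part 1 of the following lemma is the variance form of [GHKO25, Lemma 12], and part 2 follows from it as in [KLV24]. Appendix A gives the proof.

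**Lemma 10.**

1. *For every $f$, $\ \sum_a\rho(a)\mathbf{Var}_{\mu_a}[f]\le c^*n\,\mathcal E(f)$.*
2. *For $u\in\Sigma^i$ with $\mu(u)>0$ and for $t\ge T$, the restriction of $G_i^t$ to $[u]$ has trace at most $k+1$.*

With few samples, a data-based initialization is only moderately close to $\mu$. We will need much greater closeness to *some* low-rank distribution. Running the chain for longer provides this.

**Lemma 11.** *Let $\pi$ be the empirical distribution of $m$ samples from $\mu$. Let $T_0\ge T$, $\nu=\pi G_0^{T_0}$, and $R=G_1^T\cdots G_{n-1}^T$. There is a random mixture $\mu'$ of $\mu_1,\dots,\mu_k$ such that*
$$\mathbf E\|\mu'-\mu\|_1\le\sqrt{k/m},\qquad \mathbf E\|\nu R-\mu'\|_1\le n\sqrt{kT/T_0}.$$

*Proof.* Let $\phi_1=1,\phi_2,\dots$ be an orthonormal eigenbasis of $G_0$, with eigenvalues $\lambda_j$. The density $f=\nu/\mu$ equals $\sum_j\lambda_j^{T_0}\mathbf E_\pi[\phi_j]\,\phi_j$. For $j\ge2$, the coefficient $\mathbf E_\pi[\phi_j]$ has second moment $1/m$. By Lemma 10 and the bound $(1-\lambda)\lambda^{T_0}\le1/T_0$,
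$$\mathbf E\|f-1\|_{L^2(\mu)}^2=\frac1m\sum_{j\ge2}\lambda_j^{2T_0}\le\frac km,\qquad \mathbf E\,\mathcal E(f)=\frac1m\sum_{j\ge2}(1-\lambda_j)\lambda_j^{2T_0}\le\frac k{T_0}.$$

Set $\mu'=\sum_a\rho(a)\mathbf E_{\mu_a}[f]\,\mu_a$. Then $\|\mu'-\mu\|_1\le\mathbf E_\mu|f-1|$, which gives the first claim. Since $\nu=\sum_a\rho(a)f\mu_a$ and $c^*n\le T$, Lemma 10 also gives
$$\|\nu-\mu'\|_1\le\sum_a\rho(a)\,\mathbf E_{\mu_a}\big|f-\mathbf E_{\mu_a}f\big|\le\sqrt{T\mathcal E(f)}.$$

Next, $(1-\lambda^T)^2\le T(1-\lambda)$ on $[0,1]$, so
$$\|\nu-\nu G_i^T\|_1\le\|(I-G_i^T)f\|_{L^2(\mu)}\le\sqrt{T\mathcal E(f)}.$$
Finally, $\nu-\nu R=\sum_{i=1}^{n-1}(\nu-\nu G_i^T)G_{i+1}^T\cdots G_{n-1}^T$. Hence $\|\nu R-\mu'\|_1\le n\sqrt{T\mathcal E(f)}$, and Jensen's inequality gives the second claim. ∎

## 3 Prefix Conditioning from Data-Based Initializations

A *next-symbol oracle* for a distribution $p$ returns the vector $p(\cdot\mid u)$ for any proper prefix $u$ with $p(u)>0$. With at most $n$ queries one can sample from $p^u$ or evaluate $p^u(v)$, stopping if a zero factor appears. In this section we construct such an oracle for a distribution $p$ close to $\mu$.

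For now, $\mu$ is arbitrary. The construction needs kernels with the following property, which is much weaker than mixing.

**Definition 12.** A Markov kernel $Q$ is *$(K,\beta)$-forgetful at level $i$* if it preserves $\mu$, never changes the first $i$ coordinates, and admits a matrix $0\le Q'\le Q$ (entrywise) such that $\|\mu Q'\|_1\ge1-\beta$ and
$$\sum_{y\in[u]}\Big(\mathbf E_{x\sim\mu(\cdot\mid[u])}\,Q'(x,y)^2\Big)^{1/2}\le\sqrt K\qquad\text{for all }u\in\Sigma^i\text{ with }\mu(u)>0.$$

> **Algorithm 1: The particle filter.**
>
> **Input:** A sampler for a distribution $\nu$, kernels $Q_1,\dots,Q_{n-1}$, and an integer $N$.
>
> 1. The *cloud* of the empty prefix consists of $N$ independent draws from $\nu$, called particles.
> 2. If $u\in\Sigma^i$ has a cloud, let $p(\sigma\mid u)$ be the fraction of its particles that lie in $[u\sigma]$.
> 3. If $p(\sigma\mid u)>0$ and $i+1<n$, the cloud of $u\sigma$ consists of $N$ independent particles. To generate each one, choose uniformly among the particles of $u$ that lie in $[u\sigma]$, and apply $Q_{i+1}$.

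Each cloud uses its own randomness, so these rules define a random distribution $p$ on $\Sigma^n$. We generate a cloud only when it is first needed, and then store it. This implements a next-symbol oracle for that single distribution $p$, even under adaptive queries. Each query creates at most $n$ clouds.

**Lemma 13.** *Let $K\ge1$, and suppose each $Q_i$ is $(K,\beta)$-forgetful at level $i$. Let $\nu$ be a random distribution with $\mathbf E\nu=\mu$. Then*
$$\mathbf E\|p-\nu Q_1\cdots Q_{n-1}\|_1\le n\sqrt{qK/N}+2n\beta.$$

*Proof.* Let $Q_n=I$, which is $(1,0)$-forgetful at level $n$. For $0\le i<n$, define
$$\Gamma_i=\sum_{u\in\Sigma^i:\,p(u)>0}p(u)\cdot(\text{empirical distribution of the cloud of }u).$$
Then $\Gamma_{n-1}=p$. Put $\bar\Gamma_0=\nu$ and $\bar\Gamma_i=\Gamma_{i-1}Q_i$ for $i\ge1$.

Condition on $\nu$ and on all clouds at levels below $i$. For $u\in\Sigma^i$, this fixes $p(u)=\bar\Gamma_i([u])$. The particles of $u$ are then independent draws from $\bar\Gamma_i(\cdot\mid[u])$, so $\Gamma_i$ has conditional mean $\bar\Gamma_i$. By induction, $\mathbf E\Gamma_i=\mathbf E\bar\Gamma_i=\mu$.

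Telescoping gives
$$p-\nu Q_1\cdots Q_n=\sum_{i=0}^{n-1}(\Gamma_i-\bar\Gamma_i)Q_{i+1}\cdots Q_n.$$
It therefore suffices to bound $\mathbf E\|(\Gamma_i-\bar\Gamma_i)Q_{i+1}\|_1$ by $\sqrt{qK/N}+2\beta$. Let $Q'$ be the matrix that Definition 12 provides for $Q_{i+1}$. Replacing $Q_{i+1}$ by $Q'$ costs at most $2\beta$, since both measures have mean $\mu$.

Fix $u\in\Sigma^i$, $\sigma\in\Sigma$, and $y\in[u\sigma]$. Only the cloud of $u$ contributes to $(\Gamma_iQ')(y)$. The conditional variance of this quantity is thus at most
$$\frac{p(u)}N\sum_x\bar\Gamma_i(x)Q'(x,y)^2.$$
Take square roots and then expectations, using $\mathbf E\sqrt{XY}\le\sqrt{\mathbf EX\,\mathbf EY}$. We obtain
$$\mathbf E\big|((\Gamma_i-\bar\Gamma_i)Q')(y)\big|\le\Big(\frac{\mu(u)}N\sum_{x\in[u\sigma]}\mu(x)Q'(x,y)^2\Big)^{1/2}.$$
By Definition 12, the sum over $y\in[u\sigma]$ is at most $\sqrt{K\mu(u)\mu(u\sigma)/N}$. By Cauchy–Schwarz, the further sum over $\sigma$ is at most $\mu(u)\sqrt{qK/N}$. Summing over $u$ completes the proof. ∎

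### 3.1 The Case of Mixtures

**Lemma 14.** *Let $\mu$ be as in Theorem 6, and let $0<\zeta<1$. After $m$ General Oracle calls, one can implement a next-symbol oracle for a random distribution $p$, using $\mathrm{poly}(n,q,k,c^*,1/\zeta)$ time and Coordinate Oracle calls per query. There is a random distribution $\mu'$ of rank at most $kr$ such that*
$$\mathbf E\|p-\mu'\|_1\le\zeta,\qquad\mathbf E\|\mu'-\mu\|_1\le\sqrt{k/m}.$$

*Proof.* Take $Q_i=G_i^T$ and $Q'=Q_i$. By Cauchy–Schwarz and reversibility, the square of the sum in Definition 12 is at most
$$\sum_{x,y\in[u]}\frac{\mu(x)Q_i(x,y)^2}{\mu(y)}=\sum_{x,y\in[u]}Q_i(x,y)Q_i(y,x).$$
This is the trace of $G_i^{2T}$ on $[u]$, which is at most $k+1$ by Lemma 10. So $Q_i$ is $(k+1,0)$-forgetful.

Run Algorithm 1 with $\nu$ as in Lemma 11, so that $\mathbf E\nu=\mu$. Choose $N=\lceil4n^2q(k+1)/\zeta^2\rceil$ and $T_0=\lceil4n^2kT/\zeta^2\rceil$. Lemmas 11 and 13 give both bounds. Any mixture of $\mu_1,\dots,\mu_k$ has rank at most $kr$. ∎

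### 3.2 The Case of Balanced Distributions

Without ATE we use a different kernel. The *crossover kernel* $X_i$ acts on a state $uv$, with $u\in\Sigma^i$, as follows. Draw a fresh sample $u'v'\sim\mu$, and move to $uv'$ with probability
$$\min\Big\{1,\frac{\mu(uv')\,\mu(u'v)}{\mu(uv)\,\mu(u'v')}\Big\}.\tag{1}$$
Otherwise stay at $uv$. For $v\ne v'$, the stationary flow from $uv$ to $uv'$ is
$$\sum_{u'}\min\{\mu(uv)\mu(u'v'),\ \mu(uv')\mu(u'v)\}.$$
This is symmetric in $v$ and $v'$, so $X_i$ preserves $\mu$.

**Lemma 15.** *Suppose $\mu$ has rank at most $r$, and let $0<\beta<1$. There is an $S=\mathrm{poly}(r/\beta)$ such that $X_i^S$ is $(S^2,\beta)$-forgetful at level $i$.*

*Proof.* Let $\mu_{>i}$ be the law of the suffix. Let $Q'(x,y)$ be the probability of moving from $x$ to $y$ in $S$ steps with at least one acceptance. After an acceptance, the suffix is one of the $S$ proposed suffixes. Hence $Q'(x,y)\le S\mu_{>i}(y_{>i})$, which gives the inequality of Definition 12 with $K=S^2$.

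It remains to bound the probability of no acceptance from a stationary start. Let $\mathrm{acc}(x)$ be the one-step acceptance probability at $x$. Put
$$t=\frac{(\beta/4)^9}{2r^4},\qquad B=\{x:\mathrm{acc}(x)\le t\},\qquad\kappa=\mu(B).$$
We claim that $\kappa\le\beta/2$.

Let $\mu^\otimes(uv)=\mu(u)\mu_{>i}(v)$. The matrix $\mu(uv)/\sqrt{\mu^\otimes(uv)}$ has rank at most $r$, and its operator norm is at most $1$ by Cauchy–Schwarz. Therefore $\sum_x\mu(x)^2/\mu^\otimes(x)\le r$.

The set $B'=\{x\in B:\mu(x)\ge(\kappa/2)\mu^\otimes(x)\}$ has $\mu(B')\ge\kappa/2$. By Cauchy–Schwarz, $\mu^\otimes(B')\ge(\kappa/2)^2/r$. Now draw $uv$ and $u'v'$ independently from $\mu^\otimes$. Two more applications of Cauchy–Schwarz show that $uv,uv',u'v,u'v'$ all lie in $B'$ with probability at least $\mu^\otimes(B')^4$. Keeping only these quadruples,
$$t\kappa\ge\sum_{x\in B}\mu(x)\,\mathrm{acc}(x)=\sum_{uv\in B}\sum_{u'v'}\min\{\mu(uv)\mu(u'v'),\,\mu(uv')\mu(u'v)\}\ge\frac{(\kappa/2)^{10}}{r^4}.$$
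This proves the claim. With $S=\lceil t^{-1}\ln(2/\beta)\rceil$, the probability of no acceptance is at most $\kappa+e^{-tS}\le\beta$. ∎

**Lemma 16.** *If $\mu$ is $\eta$-balanced, one step of $X_i$ can be simulated from any state to total variation error $2\gamma$, using one General Oracle call and $\mathrm{poly}(n,1/\eta,1/\gamma)$ Coordinate Oracle calls.*

*Proof.* Join $uv$ to $uv'$, and $u'v'$ to $u'v$, by changing one coordinate at a time. This writes the ratio in (1) as a product of at most $4n$ single-coordinate conditional probabilities and their inverses. Each of these probabilities is at least $\eta$.

By Chernoff bounds, $O(n^2\eta^{-1}\gamma^{-2}\log(n/\gamma))$ calls per probability estimate all of them within factors $e^{\pm\gamma/(4n)}$, except with probability $\gamma$. The function $z\mapsto\min\{1,e^z\}$ is $1$-Lipschitz, so the resulting acceptance probability is within $\gamma$ of (1). ∎

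## 4 Learning from an Approximately Low-Rank Oracle

We now turn a next-symbol oracle into an explicit model.

**Theorem 17.** *For every $r$ and $0<\varepsilon<1$, there are a number $\zeta=1/\mathrm{poly}(n,q,r,1/\varepsilon)\le\varepsilon$ and a $\mathrm{poly}(n,q,r,1/\varepsilon)$-time algorithm with the following guarantee. Let $p$ and $\mu'$ be possibly random distributions, independent of the algorithm's own randomness. Suppose $\mu'$ has rank at most $r$ and $\mathbf E\|p-\mu'\|_1\le\zeta$. Given a next-symbol oracle for $p$, the algorithm outputs an explicit model with $\mathbf E\,d_{\mathrm{TV}}(\hat\mu,p)\le\varepsilon$.*

**Proof Overview.** After reading a prefix $u$, the model holds a guess for $p^u$. The guess is a linear combination of the suffix laws of a few sampled prefixes, truncated from below so that it is positive. On reading a symbol, the model conditions its guess on that symbol and projects the result onto the combinations available at the next level. Lemma 20 shows that projection barely increases the log-loss against any distribution close to those combinations. Lemma 19 shows that a typical $p^u$ is close to them. The losses then telescope. All sums over suffixes are estimated from a stored sample, so the finished model needs no oracle.

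The algorithm has parameters $s\ge2$, $0<\tau<1$, and $M$. It draws $x^1,\dots,x^{s-1}\sim p$ independently. For $0\le i\le n$, define distributions on $\Sigma^{n-i}$ by
$$b_{i,j}=p^{x^j_{\le i}}\quad(j<s),\qquad b_{i,s}=\text{uniform},\qquad\xi_i=\frac1s\sum_{j=1}^sb_{i,j}.$$
Write $b_i(v)=(b_{i,j}(v))_j\in\mathbb R^s$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^s$. For $\theta\in\mathbb B$, put
$$g_{i,\theta}(v)=\max\{\theta\cdot b_i(v),\ \tau\xi_i(v)\},\qquad Z_i(\theta,\sigma)=\sum_{v:\,v_1=\sigma}g_{i,\theta}(v)\quad(i<n).$$
Since $\|b_i(v)\|_2\le s\xi_i(v)$, we have $\tau\xi_i\le g_{i,\theta}\le s\xi_i$. Hence $Z_i(\theta,\sigma)$ lies in $J=[\tau/(sq),\,s]$.

For $i\ge1$, a *target* at level $i$ is a function of the form
$$h(v)=\max\{g_{i-1,\theta^-}(\sigma v)/z,\ \tau\xi_i(v)\},\qquad(\theta^-,\sigma,z)\in\mathbb B\times\Sigma\times J.\tag{2}$$
For such an $h$, define the vector
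$$D_i(\theta,h)=\sum_vb_i(v)\ln\frac{g_{i,\theta}(v)}{h(v)}.$$
Both $g_{i,\theta}$ and $h$ take values in $[\tau q^{-n}/s,\ s^2q/\tau]$. Therefore
$$|\ln(g_{i,\theta}/h)|\le\Lambda:=\ln(s^3q^{n+1}/\tau^2).$$

> **Algorithm 2: Learning from a next-symbol oracle.**
>
> **Training.** Draw $x^1,\dots,x^{s-1}$ as above. For each $0\le i\le n$, draw $M$ independent suffixes $v\sim\xi_i$. Store each $v$ together with $b_i(v)$ and, if $i\ge1$, the vectors $b_{i-1}(\sigma v)$ for all $\sigma\in\Sigma$.
>
> **Estimates.** Estimate a sum $\sum_v\varphi(v)$ at level $i$ by averaging $\varphi(v)/\xi_i(v)$ over the stored suffixes. This defines $\hat D_i$ and $\hat Z_i$. If $\hat Z_i$ falls below $\tau/(sq)$, raise it to that value.
>
> **The model.** On input $y$, set $\theta_0=(1,0,\dots,0)$. For $i=1,\dots,n$:
>
> 1. Set $\hat\mu(\sigma\mid y_{<i})=\hat Z_{i-1}(\theta_{i-1},\sigma)\big/\sum_{\sigma'}\hat Z_{i-1}(\theta_{i-1},\sigma')$.
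> 2. Let $h_i$ be the target (2) with parameters $(\theta_{i-1},\,y_i,\,\hat Z_{i-1}(\theta_{i-1},y_i))$.
> 3. Find $\theta_i\in\mathbb B$ such that $\hat D_i(\theta_i,h_i)\cdot(\theta'-\theta_i)\ge-\tau$ for all $\theta'\in\mathbb B$.

We use three lemmas. The first is routine and is proved in Appendix A. The other two are proved in Section 4.1.

**Lemma 18.** *Step 3 can be performed deterministically from the stored data in time $\mathrm{poly}(n,q,s,M,1/\tau)$. Moreover, for some $M=\mathrm{poly}(n,q,s,1/\tau)$, the following hold with probability at least $1-\tau$, simultaneously for all $i,\theta,\sigma$ and all targets $h$:*
$$\big|\ln\big(\hat Z_i(\theta,\sigma)/Z_i(\theta,\sigma)\big)\big|\le\tau,\qquad\|\hat D_i(\theta,h)-D_i(\theta,h)\|_2\le\tau.\tag{3}$$

For a distribution $P$ on $\Sigma^{n-i}$, let $d_i(P)=\min_{\theta\in\mathbb B}\|P-\theta\cdot b_i\|_1$.

**Lemma 19.** *Fix $p$, and suppose $\|p-\mu'\|_1=\delta$ for some $\mu'$ of rank at most $r$. Let $u$ be the length-$i$ prefix of a fresh sample from $p$. Averaging over $u$ and $x^1,\dots,x^{s-1}$,*
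$$\mathbf E\,d_i(p^u)\le r/s+2\sqrt{r\delta}.$$

**Lemma 20.** *Let $h$ be a target at level $i$ with $\sum_vh(v)\le1+3\tau$. Suppose $\theta\in\mathbb B$ satisfies $D_i(\theta,h)\cdot(\theta'-\theta)\ge-3\tau$ for all $\theta'\in\mathbb B$. Let $\tilde g$ be $g_{i,\theta}$ normalized to have sum $1$. Then every distribution $P$ on $\Sigma^{n-i}$ satisfies*
$$\mathbf E_P\ln(h/\tilde g)\le6\tau+\Lambda\,d_i(P).$$

*Proof of Theorem 17.* By Lemma 18, the output is an explicit model. Fix $p$ and the stored data, and suppose (3) holds. For an input $y$, let $\tilde g_i$ be the normalization of $g_{i,\theta_i}$. Both $h_i$ and $\tilde g_i$ depend only on $y_{\le i}$.

Steps 1 and 2, together with (3), give
$$\hat\mu(y_i\mid y_{<i})\,h_i(y_{>i})\ge\frac{g_{i-1,\theta_{i-1}}(y_{\ge i})}{\sum_\sigma\hat Z_{i-1}(\theta_{i-1},\sigma)}\ge e^{-\tau}\,\tilde g_{i-1}(y_{\ge i}).$$
Since $g_{0,\theta_0}=\max\{p,\tau\xi_0\}$, we have $\tilde g_0\ge e^{-\tau}p$. Also $\tilde g_n=1$ on the empty string. Multiplying the displayed inequalities over $i$ therefore yields
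$$\ln\frac{p(y)}{\hat\mu(y)}\le(n+1)\tau+\sum_{i=1}^n\ln\frac{h_i(y_{>i})}{\tilde g_i(y_{>i})}.\tag{4}$$

By (3), $\sum_vh_i(v)\le e^\tau+\tau\le1+3\tau$. The other hypothesis of Lemma 20 follows from Step 3 and (3), because $\mathbb B$ has diameter $2$. Average (4) over $y\sim p$. In the $i$th term, condition on $y_{\le i}=u$ and apply Lemma 20 with $P=p^u$. This gives
$$D_{\mathrm{KL}}(p\,\|\,\hat\mu)\le8n\tau+\Lambda\sum_{i=1}^n\mathbf E_{y\sim p}\,d_i(p^{y_{\le i}}).$$

The right side is nonnegative whether or not (3) holds. By Lemma 19 and Jensen's inequality, its expectation is at most
$$8n\tau+n\Lambda\big(r/s+2\sqrt{r\zeta}\big).$$
Choose $\tau=\varepsilon^2/(50n)$. Choose $s$ so that $n\Lambda r/s\le\varepsilon^2/6$; a polynomial value suffices because $\Lambda$ grows only logarithmically in $s$. Finally, choose $\zeta$ so that $2n\Lambda\sqrt{r\zeta}=\varepsilon^2/6$. The expectation is then at most $\varepsilon^2/2$.

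Condition (3) fails with probability at most $\tau$. Pinsker's and Jensen's inequalities now give $\mathbf E\,d_{\mathrm{TV}}(\hat\mu,p)\le\tau+\varepsilon/2\le\varepsilon$. ∎

*Proof of Theorem 6.* Take $\zeta$ from Theorem 17 for rank $kr$ and accuracy $\varepsilon/2$. Run Algorithm 2 on the oracle of Lemma 14. The triangle inequality through $p$ and $\mu'$ gives
$$\mathbf E\,d_{\mathrm{TV}}(\hat\mu,\mu)\le\frac\varepsilon2+\frac\zeta2+\frac12\sqrt{k/m}\le\varepsilon+\frac12\sqrt{k/m}.$$
Every particle arises from a sample by Glauber updates, so all Coordinate Oracle calls are made within the support. ∎

*Proof of Theorem 7.* Take $\zeta$ from Theorem 17 for rank $r$ and accuracy $\varepsilon/3$. First suppose that crossover steps can be performed exactly. Run Algorithm 1 with $\nu=\mu$ and $Q_i=X_i^S$, where $S$ comes from Lemma 15 with $\beta=\zeta/(4n)$. Take $N=\lceil4n^2qS^2/\zeta^2\rceil$. Lemma 13 gives $\mathbf E\|p-\mu\|_1\le\zeta$. By Theorem 17, Algorithm 2 then outputs a model with expected distance at most $2\varepsilon/3$ from $\mu$.

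The whole computation performs at most some fixed polynomial number $W$ of crossover steps. Simulate each one by Lemma 16 with $\gamma=\varepsilon/(6W)$. The exact and simulated computations can be coupled to agree except with probability $\varepsilon/3$. ∎

### 4.1 Proofs of Lemmas 19 and 20

#### 4.1.1 Spanning by Sampled Prefixes

*Proof of Lemma 19.* Let $u_0=u$, and let $u_j=x^j_{\le i}$ for $1\le j<s$. These $s$ prefixes are independent and identically distributed.

Define $w_j(v)=\mu'(u_jv)/p(u_j)$. If this vector is at $\ell_1$ distance more than $1$ from $p^{u_j}$, set $w_j=0$ instead. The errors $e_j=\|p^{u_j}-w_j\|_1$ then satisfy $e_j\le1$ and $\mathbf Ee_j^2\le\mathbf Ee_j\le\delta$.

The matrix with rows $w_0,\dots,w_{s-1}$ has rank at most $r$. Let $H\in\mathbb R^{s\times s}$ be the orthogonal projection onto its column space. Then
$$w_0=\sum_jH_{0j}w_j,\qquad\sum_jH_{0j}^2=H_{00}\le1.$$
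By exchangeability, $\mathbf EH_{00}=\mathbf E[\operatorname{tr}H]/s\le r/s$.

Take $\theta=(H_{01},\dots,H_{0,s-1},0)\in\mathbb B$. Then
$$p^{u_0}-\theta\cdot b_i=(p^{u_0}-w_0)+\sum_{j=0}^{s-1}H_{0j}(w_j-p^{u_j})+H_{00}\,p^{u_0}.$$
By Cauchy–Schwarz, the expected $\ell_1$ norm of the right side is at most
$$\sqrt\delta+\Big(\mathbf EH_{00}\cdot\mathbf E\sum_je_j^2\Big)^{1/2}+\frac rs\le2\sqrt{r\delta}+\frac rs.\qquad∎$$

#### 4.1.2 Truncated Projection

*Proof of Lemma 20.* Write $g=g_{i,\theta}$, $D=D_i(\theta,h)$, and $Z=\sum_vg(v)$. Wherever $\theta\cdot b_i$ differs from $g$, we have $\theta\cdot b_i<g=\tau\xi_i\le h$, and so $\ln(g/h)\le0$ there. Consequently,
$$D\cdot\theta=\sum_v(\theta\cdot b_i)\ln\frac gh\ \ge\ \sum_vg\ln\frac gh\ \ge\ \sum_v(g-h)\ \ge\ Z-1-3\tau\ \ge\ \ln Z-3\tau.$$
Let $\theta'$ attain the minimum in $d_i(P)$. Since $|\ln(g/h)|\le\Lambda$,
$$\mathbf E_P\ln\frac gh\ \ge\ D\cdot\theta'-\Lambda d_i(P)\ \ge\ D\cdot\theta-3\tau-\Lambda d_i(P)\ \ge\ \ln Z-6\tau-\Lambda d_i(P).$$
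Substituting $g=Z\tilde g$ proves the lemma. ∎

## References

- [BCSV23] A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. COLT 2023. arXiv:2207.09102.
- [Can20] C. Canonne. A short note on learning discrete distributions. arXiv:2002.11457.
- [CM19] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC 2019. arXiv:1803.06521.
- [Del04] P. Del Moral. *Feynman–Kac Formulae.* Springer, 2004.
- [FOS08] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
- [GB01] W. Gilks, C. Berzuini. Following a moving target: Monte Carlo inference for dynamic Bayesian models. *J. R. Stat. Soc. B*, 2001.
- [GHKO25] W. Gay, W. He, N. Kocurek, R. O'Donnell. Sampling and identity-testing without approximate tensorization of entropy. arXiv:2506.23456.
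- [GJM+23] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
- [HMRW24] B. Huang, S. Mohanty, A. Rajaraman, D. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. 2024.
- [KKMZ23] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. COLT 2023.
- [KLV24] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- [KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC 1994.
- [LM25] A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC 2025.
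- [LS24] H. Lee, M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.
- [LW00] F. Liang, W. H. Wong. Evolutionary Monte Carlo: applications to $C_p$ model sampling and change point problem. *Statistica Sinica*, 2000.
- [MR06] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 2006.

## A Deferred Proofs

### A.1 Proof of Proposition 8

For part 1, fix $k$ binary strings of even parity. Every distribution on them is a mixture of $k$ point masses, and point masses are product distributions. No two of these strings differ in exactly one coordinate. So when all weights are positive, the Coordinate Oracle's answers do not depend on the weights. The learner must therefore learn a fully supported distribution on $k$ symbols from samples alone. This requires $\Omega(k/\varepsilon^2)$ samples (see [Can20]).

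For part 2 we use noisy parity, as in the hardness result of [MR06]. Let $x\in\{0,1\}^d$ be uniform. Let its label be a hidden parity $\chi(x)$, flipped with constant probability $0<\gamma<1/2$. The joint law of $x$ and the label $\ell$ is
$$2^{-d-1}\big(1+(1-2\gamma)(-1)^{\ell+\chi(x)}\big),$$
which has full support and rank at most $2$.

Now write every bit twice. A cut between pairs still has rank at most $2$. A cut inside a pair gives two diagonal blocks, each of rank at most $2$. Hence the new distribution has rank at most $4$. Its General Oracle is simulated by noisy examples. Its Coordinate Oracle is simulated without knowing $\chi$, because the support is known and each coordinate is determined by its copy.

Given a model within distance $\varepsilon$, predict $\chi(x)$ by the label that the model finds more probable. Each error contributes at least $2^{-d}(1-2\gamma)$ to the $\ell_1$ distance. For $\varepsilon=(1-2\gamma)/20$, the prediction is thus correct on at least $90\%$ of inputs. Comparing predictions at a random $x$ and at $x$ with bit $j$ flipped gives the $j$th coefficient of $\chi$ with probability at least $0.8$. Majority votes then recover $\chi$. ∎

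### A.2 Proof of Lemma 10

Apply ATE for $\mu_a$ to $1+tf$ and let $t\to0$. This gives
$$\mathbf{Var}_{\mu_a}[f]\le c^*\sum_j\mathbf E_{\mu_a}\mathbf{Var}_{\mu_a}[f\mid x_{-j}].$$
Now draw $a\sim\rho$ and $x\sim\mu_a$. By the law of total variance, $\mathbf E\,\mathbf{Var}[f\mid x_{-j},a]\le\mathbf E\,\mathbf{Var}[f\mid x_{-j}]$. Averaging the display over $a$ proves part 1.

The functions with $\mathbf E_{\mu_a}f=0$ for all $a$ form a subspace of codimension at most $k$. On this subspace, part 1 reads $\|f\|_{L^2(\mu)}^2\le c^*n\,\mathcal E(f)$. By Courant–Fischer, all but $k$ eigenvalues of $G_0$ are at most $1-1/(c^*n)$. For $t\ge T$,
$$\operatorname{tr}G_0^t\le k+q^ne^{-t/(c^*n)}\le k+1.$$
Each $\mu(\cdot\mid[u])$ is a mixture of at most $k$ distributions $\mu_a(\cdot\mid[u])$, all satisfying $c^*$-ATE. The same argument applied to this mixture proves part 2. ∎

### A.3 Proof of Lemma 18

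Since $\|b_i(v)\|_2\le s\xi_i(v)$ and $g_{i,\theta}\ge\tau\xi_i$, the function $\theta\mapsto\ln g_{i,\theta}(v)$ is $(s/\tau)$-Lipschitz for every $v$.

*Performing Step 3.* Fix a target $h$. The vector $\hat D=\hat D_i(\theta,h)$ can be computed from the stored data. It is the gradient of
$$F(\theta)=\frac1M\sum_{v\text{ stored}}\frac1{\xi_i(v)}\int_0^{\theta\cdot b_i(v)}\ln\frac{\max\{t,\tau\xi_i(v)\}}{h(v)}\,dt.$$
This gradient has norm at most $s\Lambda$ and is $L$-Lipschitz with $L=s^2/\tau$.

We use the Frank–Wolfe method, starting at $\theta=0$. If the condition in Step 3 fails, it fails for $\theta'=-\hat D/\|\hat D\|_2$. In that case, replace $\theta$ by $\theta+\gamma(\theta'-\theta)$ with $\gamma=\tau/(4L)$. The new point lies in $\mathbb B$, and $F$ decreases by at least $\gamma\tau-2L\gamma^2=\tau^2/(8L)$. Since $F$ varies by at most $2s\Lambda$ on $\mathbb B$, the procedure stops within $16s^3\Lambda/\tau^3$ updates.

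*Accuracy of the estimates.* Condition on $p$ and $x^1,\dots,x^{s-1}$, and fix $i$ and $\sigma$. Each coordinate of $\hat D_i$ is an unbiased average of $M$ independent terms of magnitude at most $s\Lambda$. The same is true of $\hat Z_i$ before it is raised. These terms are $(s^2q/\tau)$-Lipschitz in each of the parameters $\theta\in\mathbb B$, $\theta^-\in\mathbb B$, and $z\in J$.

Put $\alpha=\tau^2/(2sq)$, and take a net of mesh $\alpha\tau/(12s^2q)$ for each parameter. The product net has $(sq/\tau)^{O(s)}$ points. Apply Hoeffding's inequality and a union bound over net points, levels, symbols, and coordinates. For
$$M=O\big(s^3\Lambda^2\alpha^{-2}\log(nsq/\tau)\big),$$
all estimates on the net are within $\alpha/2$ of their means with probability at least $1-\tau$. Moving to the nearest net point changes an estimate and its mean by at most $\alpha/4$ each. So all estimates are within $\alpha$ at every parameter value.

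Since $Z_i\ge\tau/(sq)$, raising $\hat Z_i$ cannot increase its error, and $|\hat Z_i/Z_i-1|\le\tau/2$. Also $\|\hat D_i-D_i\|_2\le\sqrt s\,\alpha\le\tau$. These two bounds imply (3). ∎
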